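# Optimal Polynomial-Time Sparse Approximation over Incoherent Dictionaries under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal least squares (OLS) and related pursuits seek a near-best $K$-term approximation of a signal. This paper determines how well a polynomial-time algorithm can do this when only the coherence $\mu$ of the dictionary is known. Fix $0<\kappa<1/2$ and $\lambda\ge1$, suppose that $K\mu\le\kappa$, and allow $\lambda K$ atoms in the output. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm approximates every signal within $\Gamma+\varepsilon$ times the best $K$-term error, where
$$\Gamma^2=\max\Big\{1,\ \frac{1-\kappa}{(1+\lambda\kappa)(1-2\kappa)}\Big\}.$$
Under the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm has a factor below $\Gamma$, and none has a constant factor when $\kappa\ge1/2$. In quasi-polynomial time, by contrast, the factor $1+\varepsilon$ is attainable with $K$ atoms for every fixed $\kappa$.

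## I. Introduction

Compressed sensing and sparse approximation both describe a vector $y\in\mathbb R^M$ by a few columns, or atoms, of a matrix $D\in\mathbb R^{M\times N}$. Noise usually rules out an exact description. The natural benchmark is then the best $K$-term error
$$\sigma_K=\min_{\|x\|_0\le K}\|y-Dx\|,$$
which is NP-hard to compute [2].

The standard substitutes are convex relaxation and greedy pursuit. Among greedy methods, orthogonal matching pursuit (OMP) and OLS add one atom per iteration. Multiple OLS (MOLS) [3] adds several, and may select more than $K$ in total.

The mutual incoherence property (MIP) gives easily checked guarantees for these methods. OMP and OLS recover all noiseless $K$-sparse signals if $K<\frac12(1/\mu+1)$ [4], [5]. Lu et al. [1] studied MIP conditions for OLS, MOLS and block OLS, with and without noise, and reported the limiting sparsity level $\frac23(1/\mu+1)$. Their proof uses an estimate for Gaussian matrices. That level cannot hold for all matrices, since uniqueness can already fail at $K=\frac12(1/\mu+1)$ [6]. Their work nevertheless raises a basic question: how much can a better algorithm, or the selection of extra atoms, extract from a given coherence when noise is present?

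Several upper bounds are known. Gilbert, Muthukrishnan and Strauss [7] obtained error $O(\sqrt K)\sigma_K$ for small $K\mu$, and $(1+\varepsilon)\sigma_K$ for $\mu=O(\varepsilon/K^2)$. Tropp [4] obtained $\sqrt{1+6K}\,\sigma_K$ for $K\mu\le1/3$. Livshitz [8] obtained $3\sigma_K$ with $2K$ atoms for $K\mu\le1/20$. Stable $\ell_1$ recovery [6], followed by pruning, gives some constant factor when $K\mu$ is bounded away from $1/2$ from below. Das and Kempe [9] studied nearly diagonal and other structured Gram matrices.

On the negative side, Çivril [10] excluded constant factors at coherence $K^{-1+\varepsilon}$, unless Unique Games is in P. In those instances $K\mu$ need not be small, so they do not identify the best factor in the MIP range. Abo Khamis et al. [11] bounded the number of competing approximations and asked for algorithms beyond the uniqueness threshold.

This paper makes three contributions.

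1. For fixed $\kappa<1/2$, $\lambda\ge1$ and $\varepsilon>0$, we give a polynomial-time algorithm with factor $\Gamma(\kappa,\lambda)+\varepsilon$. It covers all signals and all dictionaries with $K\mu\le\kappa$, and uses at most $\lambda K$ atoms.
2. Assuming Gap-ETH, we prove that $\Gamma(\kappa,\lambda)$ cannot be lowered. In particular, $K/(1-2\kappa)$ is the exact atom budget at which polynomial time can come arbitrarily close to $\sigma_K$.
3. For every fixed $\kappa$, including $2/3$, we obtain the factor $1+\varepsilon$ with $K$ atoms in quasi-polynomial time. No conditioning or amplitude assumption is needed.

Section II gives the preliminaries. Section III presents the polynomial-time guarantee and its converse, and Section IV treats larger running times. Section V compares the bounds with earlier ones, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

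### A. Notations

The columns $d_1,\dots,d_N$ of $D$ have unit norm, with $N\ge2$ and $1\le K\le N$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $e_j$ for a coordinate vector. The matrix $D_S$ consists of the columns in $S$, and $P_S^\perp$ projects onto the orthogonal complement of their span. The restriction $x_S$ is extended by zeros when necessary. Put
$$H=D^TD-I,\qquad f(x)=\|y-Dx\|^2,$$
and let $H_B$ be the principal submatrix of $H$ on $B$.

### B. Sparse approximation model

**Definition 1 (Coherence).** The coherence is $\mu=\max_{i\ne j}|\langle d_i,d_j\rangle|$.

It follows that
$$\big|\,\|Dx\|^2-\|x\|^2\,\big|\le\mu\|x\|_1^2. \tag{1}$$
Our algorithms and their proofs remain valid when $\mu$ is replaced by an upper bound.

**Definition 2.** A *$(C,\lambda)$-algorithm at level $\kappa$* takes any $(D,y,K)$ with $K\mu\le\kappa$ and returns $\hat x$ with
$$\|\hat x\|_0\le\lambda K,\qquad \|y-D\hat x\|\le C\sigma_K.$$

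Inputs and parameters are rational, and algorithms are deterministic. Displayed running times omit a factor polynomial in the input length. We use the fact that rational convex quadratic programs can be solved exactly in polynomial time [12].

The converse rests on the following hypothesis [13], [14]. Its bounded-occurrence form follows from the usual one by the reduction in [15].

**Gap-ETH.** There are constants $c_0,\gamma,\nu>0$ with the following property. Consider 3-CNF formulas with $n$ variables, each occurring in at most $\nu$ clauses. No $O(2^{c_0n})$-time algorithm distinguishes the satisfiable formulas from those in which every assignment violates at least $\gamma n$ clauses.

### C. Sketches

An *$m$-term sketch of scale $\ell$* is a vector $\frac\ell m\sum_{a=1}^m u_a$ with each $u_a\in\{0,\pm e_1,\dots,\pm e_N\}$. There are at most $(2N+1)^m$ such vectors. The next lemma is Maurey's sampling argument [16]; see [17] for its algorithmic use.

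**Lemma 1.** Let $\|w\|_1\le\ell$ and $B\subseteq\{1,\dots,N\}$. Each of the following bounds holds for some $m$-term sketch $\hat w$ of scale $\ell$:
$$\text{(a)}\ \ \|(Hw-H\hat w)_B\|^2\le\frac{|B|\mu^2\ell^2}{m},\qquad \text{(b)}\ \ \|Hw-H\hat w\|_\infty\le\mu\ell\sqrt{\frac{2\ln(4N)}m}.$$

*Proof.* Independently let $u_a=\operatorname{sign}(w_j)e_j$ with probability $|w_j|/\ell$, and $u_a=0$ with the remaining probability. Each entry of $H\hat w$ is an unbiased average of $m$ independent variables bounded by $\mu\ell$. Summing variances gives (a). Hoeffding's inequality and a union bound give (b). ∎

## III. Polynomial-Time Approximation Conditions

For $0<\kappa<1/2$ and $\lambda\ge1$, define
$$\Gamma=\Gamma(\kappa,\lambda)=\max\Big\{1,\ \frac{1-\kappa}{(1+\lambda\kappa)(1-2\kappa)}\Big\}^{1/2}. \tag{2}$$

### A. An achievable guarantee

The algorithm repeatedly examines the $O(K/\varepsilon)$ atoms most correlated with the residual. Any part of an optimal solution lying in this block can be replaced by a computable vector at almost no loss. If the block contains almost none of the optimal solution, one greedy step suffices to finish. The next two lemmas establish these facts.

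Fix a $K$-sparse reference vector $x^0$ and $\delta\in(0,1)$. Set $\ell=2\lceil\sqrt K\rceil$ and
$$\mathcal A_i=\{-x_i^0\}\cup\big(\tfrac\delta K\mathbb Z\cap[-1,1]\big).$$
Given a block $B$ and an integer $k\ge0$, call $\Delta\in\mathbb R^B$ *admissible* if $\Delta_i\in\mathcal A_i$ for all $i$ and $\|x_B^0+\Delta\|_0\le k$. Define
$$F_c(\Delta)=\|\Delta\|^2+\Delta^TH_B\Delta-2\langle c,\Delta\rangle,\qquad \psi(\xi)=\sum_{i\in B}(|\xi_i|-\delta/\ell)_+^2.$$

**Lemma 2.** Suppose that $\mu\le\delta$. Given $c,g\in\mathbb Q^B$, one can find, in time polynomial in the input length and $1/\delta$, an admissible $\Delta$ such that
$$F_c(\Delta)+\delta\|\Delta\|^2\le F_c(\Delta^*)+8\delta$$
for every admissible $\Delta^*$ with $\|\Delta^*\|\le1$, $\|\Delta^*\|_1\le\ell$ and $\psi(H_B\Delta^*-g)\le\delta^2$.

*Proof.* See Appendix A.

**Lemma 3.** Let $\mu=\kappa/K\le\varepsilon<1-2\kappa$, and let $|B|\ge1/(\varepsilon\mu)$. Let $r\in\mathbb R^M$, and let $w$ have $h\le K$ nonzero entries. Suppose that
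$$|\langle d_j,r\rangle|\le\min_{i\in B}|\langle d_i,r\rangle|\quad\text{for all }j\in\operatorname{supp}w.$$
Then every $B'\subseteq B$ with $|B'|\ge\lambda h-1$ satisfies
$$\|P_{B'}^\perp r\|^2\le\Gamma^2\Big(1-\frac{\varepsilon}{1-2\kappa}\Big)^{-1}\|r-Dw\|^2.$$

*Proof.* See Appendix B.

**Algorithm 1 (Branching pursuit).** The inputs are $D,y,K,\kappa,\lambda,\varepsilon$ and a $K$-sparse $x^0$. Set
$$\mu=\kappa/K,\quad \delta=\varepsilon^3,\quad n=\lceil\max\{\lambda K,1/(\varepsilon\mu)\}\rceil,\quad m=\lceil n\mu^2\ell^2/\delta^2\rceil.$$
Start with $T=\emptyset$, $v=0$ and $B=\operatorname{supp}x^0$. Repeat the following steps $\lceil\varepsilon^{-2}\rceil$ times.

1. Branch over all integers $0\le k\le K-\|v\|_0$ and all pairs $\hat w,\hat\Delta$ of $m$-term sketches of scale $\ell$.
2. Apply Lemma 2 with $c=(D^T(y-Dv-Dx_B^0)-H\hat w)_B$ and $g=(H\hat\Delta)_B$. Update $v\leftarrow v+x_B^0+\Delta$ and $T\leftarrow T\cup B$.
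3. Let $B$ be the $n$ atoms outside $T$ with largest $|\langle d_j,y-Dv\rangle|$, or all remaining atoms if there are fewer.
4. Record the least-squares fit of $y$ on $\operatorname{supp}v$ together with the first $\min\{|B|,\lfloor\lambda K\rfloor-\|v\|_0\}$ atoms of $B$.

Return the best fit recorded on any branch.

**Theorem 1.** Fix $0<\kappa<1/2$ and $\lambda\ge1$. For every $\varepsilon\in(0,1)$ there is a $(\Gamma+\varepsilon,\lambda)$-algorithm at level $\kappa$ with running time $N^{O(\varepsilon^{-9})}$. The implied constant depends only on $\kappa$ and $\lambda$.

*Proof.* See Appendix C, where Algorithm 1 is iterated from $x^0=0$.

*Remark 1.* Enumerating samples to linearize a quadratic objective is due to Arora, Karger and Karpinski [18]. Lemma 2 uses pipage rounding [19], and tree search over pursuit paths appears in [20]. The key point here is that a sketch only has to be accurate on the current block. Its length is therefore independent of $N$.

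### B. A matching converse

The hard dictionaries hide $K$ atoms with mutual inner products $-\mu$ among many atoms whose inner products are close to $+\mu$. Hardness of finding dense subgraphs does not by itself give this, because a Gram matrix must be positive semidefinite. We need instances whose spectral norm is no larger than the hidden clique.

**Proposition 1.** Fix $\lambda\ge1$, an odd prime $p$ and an integer $s\ge1$. Let $n$ be sufficiently large. From a formula as in Gap-ETH one can construct, in time $2^{O(n\log p/s)}$ with an absolute implied constant, an integer $K$ and a rational symmetric matrix $W$ such that:

1. $W$ has unit diagonal, its entries lie in $[-\frac1{p-1},1]$, and $\|W\|\le K$.
2. If the formula is satisfiable, $W$ has a $K\times K$ principal submatrix of ones.
3. If every assignment violates at least $\gamma n$ clauses, every principal submatrix of order at most $\lambda K$ has norm at most $2\lambda K/(p-1)$.

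Moreover, $K\to\infty$ as $n\to\infty$.

*Proof.* See Appendix D. The construction uses products of the classical symplectic orthogonality graphs. Part 3 adapts Manurangsi's biclique-counting argument [21].

**Theorem 2.** Assume Gap-ETH. Let $0<\kappa<1/2$, $\lambda\ge1$ and $C<\Gamma(\kappa,\lambda)$. There is no polynomial-time $(C,\lambda)$-algorithm at level $\kappa$.

*Proof.* See Appendix E.

Since $\Gamma(\kappa,\lambda)\to\infty$ as $\kappa\uparrow1/2$, the two theorems give the following classification.

**Corollary 1.** Assume Gap-ETH and fix $\lambda\ge1$. For $0<\kappa<1/2$, the infimum of the factors attainable in polynomial time is $\Gamma(\kappa,\lambda)$. It equals $1$ exactly when $\lambda\ge1/(1-2\kappa)$. For $\kappa\ge1/2$, no constant factor is attainable in polynomial time.

*Remark 2.* OLS recovers every noiseless $K$-sparse signal when $K\mu\le1/2$ [5]. Thus, under Gap-ETH, this class of dictionaries admits efficient exact recovery but no efficient constant-factor approximation with $O(K)$ atoms.

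## IV. Approximation Beyond the Polynomial-Time Limit

For larger $K\mu$, the optimal atoms may be nearly dependent and their coefficients may span arbitrarily many scales. However, only $O(K^2\mu^2)$ directions in their span are badly conditioned. We control these directions with a few atoms from outside the support. A small number of outlying eigenvalues is also exploited in [22], under an assumption on the whole covariance matrix.

In the next two lemmas, assume $1/K\le\mu\le1/\sqrt K$, and put $q=K^2\mu^2$ and $\rho=K\mu^2$.

**Lemma 4.** For every $S$ with $|S|\le K$ there is a set $J$, disjoint from $S$, with $|J|\le20q$ and
$$\langle d_j,z\rangle^2\le Q(z):=\|D_J^Tz\|^2+8\rho\|z\|^2$$
for all $j\notin S$ and all $z\in\operatorname{span}(y,D_S)$.

*Proof.* See Appendix F.

**Lemma 5.** In time $N^{O(q\log N)}$ one can compute a list of sets with the following property. For every $K$-sparse $x$, with support $S$, the list contains some $U\subseteq S$ such that
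$$\|x_{S\setminus U}\|_\infty\le100\sqrt K\,\|y-Dx\|.$$

*Proof.* See Appendix G.

**Theorem 3.** For any $D,y,K$ and $\varepsilon\in(0,1)$, a $K$-sparse $\hat x$ with $\|y-D\hat x\|\le(1+\varepsilon)\sigma_K$ can be found in time
$$N^{O(q\log N\,(\log N+\varepsilon^{-2}))},\qquad q=\max\{1,K^2\mu^2\}.$$

*Proof.* See Appendix H.

*Remark 3.* For fixed $\varepsilon$ and bounded $K\mu$, this time is quasi-polynomial. More generally, for fixed $\varepsilon$ it is $N^{o(K)}$ whenever $\log^2N\ll K\ll1/(\mu\log N)^2$.

## V. Comparisons with Existing Bounds

Table I evaluates (2). Each factor is attainable up to an arbitrary $\varepsilon>0$, and each entry is optimal under Gap-ETH.

**Table I. Polynomial-time guarantees for $K\mu\le\kappa$**

| $\kappa$ | Factor with $K$ atoms | Atoms needed for factors arbitrarily near $1$ |
|---|---|---|
| $1/20$ | $\approx1.003$ | $10K/9$ |
| $1/4$ | $\sqrt{6/5}$ | $2K$ |
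| $1/3$ | $\sqrt{3/2}$ | $3K$ |
| $9/20$ | $\approx1.948$ | $10K$ |
| $\ge1/2$ | no constant | no constant multiple of $K$ |

At $\kappa=1/3$, the factor $\sqrt{1+6K}$ of [4] becomes $\sqrt{3/2}+\varepsilon$. At $\kappa=1/20$, the factor $3$ with $2K$ atoms of [8] becomes $1+\varepsilon$ with $10K/9$ atoms. For small $\kappa$, $\Gamma(\kappa,1)=1+\kappa^2+O(\kappa^3)$.

These comparisons concern accuracy only. The earlier algorithms are far faster than Algorithm 1.

## VI. Conclusion

Under Gap-ETH, formula (2) gives the exact polynomial-time trade-off among coherence, output sparsity and approximation error. The converse applies to every polynomial-time method, including OLS, MOLS and convex relaxation. Quasi-polynomial time removes the loss at every bounded value of $K\mu$.

The exponents of our algorithms are large, and we do not claim that ordinary OLS attains $\Gamma$. It remains open whether a practical pursuit attains it, and whether the same formula holds for long blocks.

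## Appendix A: Proof of Lemma 2

Put $\tau=\delta/\ell$. Since $|\xi_i|\le\tau+(|\xi_i|-\tau)_+$, all vectors $u,\xi$ satisfy
$$|\langle u,\xi\rangle|\le\tau\|u\|_1+\delta\|u\|^2+\psi(\xi)/\delta. \tag{3}$$

Let $\Delta$ have independent random entries in the sets $\mathcal A_i$, with mean $\bar\Delta$. Over their laws, subject to $\mathbb E\|x_B^0+\Delta\|_0\le k$, minimize
$$\mathcal J=(1+3\delta)\mathbb E\|\Delta\|^2+\tau\mathbb E\|\Delta\|_1+\langle g-2c,\bar\Delta\rangle+\psi(H_B\bar\Delta-g)/\delta.$$
With slack variables for $\psi$, this is a convex quadratic program in the probabilities. By (3), the point mass at $\Delta^*$ has value at most $F_c(\Delta^*)+8\delta$.

Now define
$$\mathcal P=(1+\delta+\mu)\mathbb E\|\Delta\|^2-2\langle c,\bar\Delta\rangle+\bar\Delta^T(H_B-\mu I)\bar\Delta.$$
Inequality (3), Jensen's inequality and $\mu\le\delta$ give $\mathcal P\le\mathcal J$. At a point mass, $\mathcal P=F_c(\Delta)+\delta\|\Delta\|^2$. It therefore suffices to round the minimizer of $\mathcal J$ without increasing $\mathcal P$.

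Every principal submatrix of $H_B-\mu I$ of order at most two is negative semidefinite. Hence $\mathcal P$ is concave in the laws of any two coordinates when the others are fixed. The feasible pairs of laws form a product of two simplices cut by one half-space. This polytope has polynomially many vertices, and at each vertex at least one law is a point mass.

While two coordinates are random, move their laws to the best vertex. Eventually at most one random coordinate remains. If there is one, it contributes a positive amount to the expected sparsity, so the others contribute at most $k-1$. All its values are then feasible, and by concavity one of them does not increase $\mathcal P$. ∎

## Appendix B: Proof of Lemma 3

The case $h=0$ is immediate, so let $h\ge1$. Put
$$\theta=\min_{i\in B}|\langle d_i,r\rangle|,\qquad E=\theta^2/\mu,\qquad t=h\mu\le\kappa.$$

Let $A\subseteq B$ have $a$ elements. A suitably signed sum of its atoms has inner product at least $a\theta$ with $r$, and squared norm at most $a+a^2\mu$. Projecting onto this sum gives
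$$\|P_A^\perp r\|^2\le\|r\|^2-E\frac{a\mu}{1+a\mu}. \tag{4}$$

Taking $A=B$ shows that $Z:=\|r\|^2-(1-\varepsilon)E\ge0$. Next take $A=B'$. The function $u/(1+u)$ is increasing and 1-Lipschitz for $u\ge0$. Since $|B'|\mu\ge\lambda t-\mu$ and $\mu\le\varepsilon$,
$$\|P_{B'}^\perp r\|^2\le Z+\frac E{1+\lambda t}. \tag{5}$$

On the other hand, (1) gives
$$\begin{aligned}
\|r-Dw\|^2&\ge\|r\|^2-2\theta\|w\|_1+(1/h-\mu)\|w\|_1^2\\
&\ge Z+E\Big(\frac{1-2t}{1-t}-\varepsilon\Big)\\
&\ge\Big(1-\frac\varepsilon{1-2\kappa}\Big)\Big(Z+E\frac{1-2t}{1-t}\Big).
\end{aligned} \tag{6}$$
The second line minimizes over $\|w\|_1$. The third uses $\frac{1-2t}{1-t}\ge1-2\kappa$.

Finally, $\phi(t)=\frac{1-t}{(1+\lambda t)(1-2t)}$ satisfies
$$(\log\phi)''=\frac4{(1-2t)^2}+\frac{\lambda^2}{(1+\lambda t)^2}-\frac1{(1-t)^2}>0.$$
Thus $\phi(t)\le\max\{\phi(0),\phi(\kappa)\}=\Gamma^2$. Comparing (5) and (6) proves the lemma. ∎

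## Appendix C: Proof of Theorem 1

Constants may depend on $\kappa$ and $\lambda$, and we may assume that $\varepsilon$ is small. If $\kappa/K>\delta=\varepsilon^3$, exhaustive search meets the time bound. Assume henceforth that $\mu=\kappa/K\le\delta$.

We first show that, for any $K$-sparse $x^0$ with $f(x^0)>0$, Algorithm 1 on a suitably rescaled input returns $\hat x$ with
$$f(\hat x)\le\Gamma^2\sigma_K^2+O(\varepsilon)f(x^0). \tag{7}$$

*Scaling and discretization.* Let $x$ be optimal. Applying (1) to the $2K$-sparse vector $x-x^0$ gives
$$\|x-x^0\|\le2\sqrt{f(x^0)/(1-2\kappa)}.$$
Rescale $y$ and $x^0$ by a rational factor so that the right side lies in $[1/2,1]$. Then $f(x^0)=\Theta(1)$ and $f(x)\le1$.

On $\operatorname{supp}x$, round $x-x^0$ toward zero to multiples of $\delta/K$. This changes $Dx$ by at most $\delta$. It produces a $K$-sparse $x^*$, with support $S$, such that
$$\|x^*-x^0\|\le1,\qquad x_i^*-x_i^0\in\mathcal A_i\ \text{ for all }i,\qquad f(x^*)\le f(x)+3\delta. \tag{8}$$
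In particular, $\|x^*-x^0\|_1\le\ell$.

*The correct branch.* We claim that on some branch, after $j$ executions of Step 2,
$$\|v\|_0\le|S\cap T|,\qquad f(v+x^*_{T^c})\le f(x^*)+11j\delta. \tag{9}$$
This holds for $j=0$. For the next block $B$, put
$$k=|S\cap B|,\qquad \Delta^*=(x^*-x^0)_B,\qquad w=x^*_{(T\cup B)^c}.$$
Since $\operatorname{supp}x^0\subseteq T\cup B$, both $\Delta^*$ and $w$ are restrictions of $x^*-x^0$. Lemma 1(a) supplies sketches with
$$\|(H\Delta^*-H\hat\Delta)_B\|\le\delta,\qquad \|(Hw-H\hat w)_B\|\le\delta.$$
The first bound implies $\psi(H_B\Delta^*-g)\le\delta^2$.

As a function of $\Delta$, the quantity $f(v+x_B^0+\Delta+w)$ equals $F_{c'}(\Delta)$ plus a constant, where $c'$ is defined like $c$ with $w$ in place of $\hat w$. Since $\|c'-c\|\le\delta$, Lemma 2 gives
$$F_{c'}(\Delta)\le F_c(\Delta)+\delta\|\Delta\|^2+\delta\le F_c(\Delta^*)+9\delta\le F_{c'}(\Delta^*)+11\delta.$$
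This proves (9).

*The greedy step.* The blocks produced in Step 3 are disjoint and avoid $\operatorname{supp}x^0$. By (8), one of these $\lceil\varepsilon^{-2}\rceil$ blocks has $\|x_B^*\|\le\varepsilon$. At that moment put $w=x^*_{(T\cup B)^c}$. From (1), (8) and (9),
$$f(v+w)\le\sigma_K^2+O(\varepsilon).$$

If $|B|<n$, then $w=0$ and (7) follows. Otherwise let $h=\|w\|_0\le K-\|v\|_0$. Step 4 adds at least $\lfloor\lambda K\rfloor-K+h\ge\lambda h-1$ atoms of $B$. Lemma 3 with $r=y-Dv$ now gives (7).

*Iteration.* Start from $x^0=0$ and run the procedure with $\lambda=1$. Replace $x^0$ by the output as long as this at least halves $f$, and return it if $f=0$. The squared residual of a least-squares fit is a ratio of Gram determinants. If nonzero, it is at least $2^{-\mathrm{poly}}$ in the input length, so there are polynomially many repetitions.

When halving fails, (7) gives
$$\tfrac12f(x^0)\le\Gamma(\kappa,1)^2\sigma_K^2+\tfrac14f(x^0).$$
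Hence $f(x^0)=O(\sigma_K^2)$. One further call with the prescribed $\lambda$ gives $f(\hat x)\le(\Gamma^2+O(\varepsilon))\sigma_K^2$.

Each call has $O(\varepsilon^{-2})$ rounds and $m=O(\varepsilon^{-7})$, and therefore $N^{O(\varepsilon^{-9})}$ branches. Dividing $\varepsilon$ by a constant completes the proof. ∎

## Appendix D: Proof of Proposition 1

*Construction.* Each variable shares a clause with at most $2\nu$ others. Color the variables with $2\nu+1$ colors so that variables in a common clause have different colors. Split the color classes into nonempty groups of size at most $s(s+1)/2$. This can be done with $R$ groups, where
$$n/s^2\le R\le\min\{n,\ 2n/s^2+2\nu+1\}.$$
Within each group, give the variables distinct positions $(i,j)$ with $1\le i\le j\le s$.

Equip $\Omega=\mathbb F_p^s\times\mathbb F_p^s$ with the nondegenerate alternating form
$$[(u,v),(u',v')]=u\cdot v'-v\cdot u'.$$
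Call a point $(0,v)$ with $v\ne0$ *vertical*. A tuple in $\Omega^R$ has one component per group. A component of the form $(e_j,v)$ *claims* the value $\mathbf 1[v_i\ne0]$ for each variable of its group at a position $(i,j)$.

Let $X\subseteq\Omega^R$ consist of the tuples that have no vertical component and whose claims do not falsify all literals of any clause. Put $K=p^{sR}$.

Let $W_0(a,b)=1$ if $[a,b]=0$, and $W_0(a,b)=-1/(p-1)$ otherwise. With $\omega$ a primitive $p$th root of unity,
$$W_0(a,b)=\frac1{p-1}\sum_{k=1}^{p-1}\omega^{k[a,b]}.$$
Each matrix $(\omega^{k[a,b]})$ has orthogonal rows of length $p^s$, so $\|W_0\|\le p^s$.

Let $W$ be the principal submatrix of $W_0^{\otimes R}$ on $X$. Part 1 follows, and the construction takes time polynomial in $p^{2sR}$. Write $a\perp b$ if two tuples are orthogonal in every component. Then $W(a,b)=1$ if $a\perp b$, and $|W(a,b)|\le1/(p-1)$ otherwise.

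*Satisfiable formulas.* Write a satisfying assignment into symmetric $0/1$ matrices $T_1,\dots,T_R$. The $K$ tuples $((u_g,T_gu_g))_{g\le R}$ have no vertical component and claim only values of this assignment, so they lie in $X$. They are pairwise orthogonal because the matrices are symmetric. This proves Part 2.

*Unsatisfiable formulas.* Suppose that every assignment violates at least $\gamma n$ clauses. We first show that, for some $c>0$ independent of $n$, all subspaces $V_1,\dots,V_R\subseteq\Omega$ satisfy
$$\Big|X\cap\prod_gV_g\Big|\cdot\Big|X\cap\prod_gV_g^\perp\Big|\le K^2e^{-cn}. \tag{10}$$

Choose $a\in\prod_gV_g$ and $b\in\prod_gV_g^\perp$ independently and uniformly. There are exactly $K^2$ pairs, so we must bound $\mathbb P(a,b\in X)$.

Call group $g$ *bad* if $V_g$ or $V_g^\perp$ contains a vertical point. In any other group, both subspaces project injectively into the first factor $\mathbb F_p^s$. Their dimensions sum to $2s$, so $V_g$ is the graph of a matrix $T_g$. Assign the value $\mathbf 1[(T_g)_{ij}\ne0]$ to the variable at $(i,j)$. Assign the variables of bad groups arbitrarily.

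Each group meets at most $\nu s^2$ clauses. We can therefore choose at least $\gamma n/(3\nu s^2)$ violated clauses whose sets of groups are pairwise disjoint. For each chosen clause there are two cases.

- If one of its groups is bad, the corresponding component of $a$ or $b$ is vertical with probability at least $p^{-2s}$.
- Otherwise, $a$ claims the assigned values of all its variables with probability at least $p^{-3s}$.

These events are independent across the chosen clauses, and each excludes $a$ or $b$ from $X$. This proves (10).

Now let $A\subseteq X$ with $|A|\le\lambda K$. Let $E$ count the ordered pairs $(a,b)\in A^2$ with $a\perp b$, including equal pairs. Suppose that $E\ge K^2/p^2$, which forces $|A|\ge K/p$.

For an integer $t\ge1$, let $Z_t$ count the sequences $(a^1,\dots,a^t,b^1,\dots,b^t)\in A^{2t}$ with $a^i\perp b^j$ for all $i,j$. Two applications of Jensen's inequality give
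$$Z_t\ge(E/|A|^2)^{t^2}|A|^{2t}\ge(p\lambda)^{-2t^2}p^{-2t}K^{2t}.$$

For any such sequence, put $V_g=\operatorname{span}(a_g^1,\dots,a_g^t)$. Then every $a^i$ lies in $\prod_gV_g$ and every $b^j$ lies in $\prod_gV_g^\perp$. Since $\Omega$ has at most $p^{4s^2}$ subspaces, (10) gives
$$Z_t\le p^{4s^2n}K^{2t}e^{-ctn}.$$
For a constant $t>4s^2\ln p/c$, the two bounds are incompatible when $n$ is large.

Hence $E<K^2/p^2$, and
$$\|W_A\|^2\le\|W_A\|_F^2\le\frac{K^2}{p^2}+\frac{\lambda^2K^2}{(p-1)^2}\le\Big(\frac{2\lambda K}{p-1}\Big)^2.$$
This proves Part 3. ∎

## Appendix E: Proof of Theorem 2

No factor below $1$ is possible: take $D=I$, $y=\mathbf 1$ and $N\gg\lambda K$. We may therefore assume that $\Gamma>1$.

Take $K$ and $W$ from Proposition 1. If $W$ has order less than $K$, the formula is unsatisfiable. Otherwise define
$$\mu=\frac\kappa K,\qquad \alpha=\frac{p-2}p\mu,\qquad \beta=\frac{2(p-1)}p\mu,\qquad G=(1+\mu)I-\beta W.$$
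Since $\beta K\le2\kappa<1$, the matrix $G$ is positive definite.

Choose vectors $g_a$ with Gram matrix $G$, and a vector $y_0$ with $\|y_0\|^2=\alpha$. Rational choices can be computed in polynomial time. Indeed, take an $LDL^T$ factorization, and write each positive rational $u/v=uv/v^2$ as a sum of rational squares using the binary expansion of $uv$.

Set $d_a=(y_0,g_a)$ and $y=(y_0,0)$. The identities $\alpha-\beta=-\mu$ and $\alpha+\beta/(p-1)=\mu$ show that the atoms have unit norm and coherence at most $\mu$. Moreover,
$$f(x)=\alpha\Big(1-\sum_ax_a\Big)^2+x^TGx.$$
We use the identity
$$\min_z\Big\{\alpha(1-z)^2+\frac{\tau z^2}K\Big\}=\frac{\alpha\tau}{\tau+\alpha K}\qquad(\tau>0).$$

If the formula is satisfiable, vectors that are constant on the clique give
$$\sigma_K^2\le\frac{\alpha\tau_1}{\tau_1+\alpha K},\qquad \tau_1=1+\mu-\beta K. \tag{11}$$

For the other case, put $\theta=2\lambda/(p-1)$, with $p$ large enough that $\theta<1$. Every $x$ with at most $\lambda K$ nonzero entries satisfies
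$$x^TGx\ge(1-\theta)\|x\|^2\ge\frac{1-\theta}{\lambda K}\Big(\sum_ax_a\Big)^2.$$
Consequently,
$$f(x)\ge\frac{\alpha\tau_2}{\tau_2+\alpha K},\qquad \tau_2=\frac{1-\theta}\lambda. \tag{12}$$

As $n\to\infty$ and then $p\to\infty$, we have $\alpha K\to\kappa$, $\tau_1\to1-2\kappa$ and $\tau_2\to1/\lambda$. The ratio of the bound in (12) to that in (11) tends to
$$\frac{1-\kappa}{(1+\lambda\kappa)(1-2\kappa)}=\Gamma^2.$$

Fix $p$ so that this ratio exceeds $C^2$ for large $n$. This choice does not depend on $s$. A polynomial-time $(C,\lambda)$-algorithm would distinguish the two cases in time $2^{O(n\log p/s)}$, with an implied constant independent of $s$. Taking $s$ large contradicts Gap-ETH. ∎

The theorem persists if $N>M$ is required. Append, in orthogonal coordinates, a normalized $b^2\times b^3$ DeVore matrix [23], whose coherence is at most $2/b$. Here $b$ is a sufficiently large power of $4$ of polynomial size. The added atoms cannot reduce the error.

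## Appendix F: Proof of Lemma 4

Let $L=\operatorname{span}(y,D_S)$. Since $\|H_S\|_F^2\le q$, at most $4q$ eigenvalues of $D_S^TD_S$ are below $1/2$. Let $L_1$ be the image under $D_S$ of the remaining eigenspaces, and let $L_0$ be its orthogonal complement in $L$. Then $q_0:=\dim L_0\le4q+1\le5q$.

A unit vector in $L_1$ equals $D_Sa$ with $\|a\|^2\le2$. Its inner product with any $d_j$, $j\notin S$, is at most $\mu\sqrt{2K}$. Thus the projection of $d_j$ onto $L_1$ has squared norm at most $2\rho$.

Let $p_j$ be the projection of $d_j$ onto $L$, and define on $L$
$$A_J=8\rho I+\sum_{i\in J}p_ip_i^T.$$
If $|S^c|\le4q_0$, take $J=S^c$. Otherwise choose $J\subseteq S^c$ of size $4q_0$ maximizing $\det A_J$. The claim is immediate for $j\in J$.

For $j\notin S\cup J$, put $J'=J\cup\{j\}$ and
$$t_i=p_i^TA_{J'}^{-1}p_i=1-\frac{\det A_{J'\setminus\{i\}}}{\det A_{J'}}\qquad(i\in J').$$
By maximality, $t_j$ is the smallest of these numbers. Their sum is the trace of $I-8\rho A_{J'}^{-1}$. This operator is bounded above both by $I$ and by $(8\rho)^{-1}\sum_{i\in J'}p_ip_i^T$. Using the first bound on $L_0$ and the second on $L_1$ gives
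$$\sum_{i\in J'}t_i\le q_0+|J'|/4\le|J'|/2.$$
Hence $t_j\le1/2$, and $p_j^TA_J^{-1}p_j=t_j/(1-t_j)\le1$. The Cauchy–Schwarz inequality now gives $\langle d_j,z\rangle^2\le z^TA_Jz=Q(z)$ for $z\in L$. ∎

## Appendix G: Proof of Lemma 5

Fix $x$ and put $e=y-Dx$. We describe a polynomial-time procedure that succeeds with $O(q\log N)$ correct guesses, each from $N^{O(1)}$ possibilities. Enumerating all guesses produces the list.

First guess the set $J$ of Lemma 4, and set $U=\emptyset$. The following steps preserve $U\subseteq S$ and are repeated.

*Closure.* Let $V=\operatorname{span}(y,D_U)$. If some $j\notin U$ and $z\in V$ satisfy $\langle d_j,z\rangle^2>Q(z)$, then $j\in S$ by Lemma 4. Add $j$ to $U$ and update $V$. This is a positive-semidefiniteness test and needs no guess. On termination,
$$\langle d_j,z\rangle^2\le Q(z)\qquad(j\notin U,\ z\in V). \tag{13}$$
Record $U$. If $t:=\|x_{S\setminus U}\|_\infty\le100\sqrt K\|e\|$, we are done. Otherwise define, for the analysis,
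$$w=x_{S\setminus U}/t,\quad a=\|w\|_1\in[1,K],\quad b=a\rho,\quad e'=e/t,\quad z^*=Dw+e'.$$
Then $z^*=(y-Dx_U)/t\in V$ and $\|e'\|\le1/(100\sqrt K)$.

We claim that $b\ge1/50$. Otherwise $a\mu\le b<1/50$, and an index $i$ with $|w_i|=1$ has $|\langle d_i,z^*\rangle|\ge0.97$. But $\sqrt q\,a\mu=b$, $\sqrt q\|e'\|\le0.01$ and $\|Dw\|^2\le a(1+a\mu)$. Hence
$$Q(z^*)\le20(b+0.01)^2+8b(1.02)^2<0.2,$$
which contradicts (13).

*Estimating the interference.* Guess $\lceil a\rceil$ and a sketch $\hat w$ of this scale with $O(b\log N)$ terms. By Lemma 1(b), it can be chosen so that $\|Hw-H\hat w\|_\infty\le\sqrt{a/K}/100$. Put $\xi(z)=D^Tz-H\hat w$. Then
$$\|\xi(z^*)-w\|_\infty\le\sqrt{a/K}/50. \tag{14}$$

Let $z_0$ minimize
$$\Phi(z)=\|\xi(z)_J\|^2+8\rho\|z\|^2$$
over $\{z\in V:\|\xi(z)\|_\infty\le2\}$. This set contains $z^*$, so $\|D^T(z^*-z_0)\|_\infty\le4$. Therefore
$$\|z^*\|^2-\|z_0\|^2=2\langle Dw+e',z^*-z_0\rangle-\|z^*-z_0\|^2\le8a+\|e'\|^2.$$
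Since $w_J=0$, (14) gives $\|\xi(z^*)_J\|^2\le b$. Thus $\Phi(z^*)-\Phi(z_0)\le73b$.

*Correcting the estimate.* Suppose that the current minimizer $z_k$ has $|\xi_j(z_k)-w_j|>1/4$ for some $j\notin U$. Guess $j$ and a multiple $u$ of $1/10$ within $1/20$ of $w_j$. Add the constraint $|\xi_j(z)-u|\le1/10$, which $z^*$ satisfies by (14).

The new minimizer satisfies $|\langle d_j,z_{k+1}-z_k\rangle|\ge1/10$. First-order optimality of $z_k$ and (13) imply
$$\Phi(z_{k+1})-\Phi(z_k)\ge Q(z_{k+1}-z_k)\ge1/100.$$
As $z^*$ remains feasible, there are at most $7300b$ corrections. Their number is also guessed.

The final minimizer $z$ has $|\xi_j(z)-w_j|\le1/4$ for all $j\notin U$. Add to $U$ every such $j$ with $|\xi_j(z)|>1/4$. These indices belong to $S$ and include every index with $|w_j|>1/2$. Return to the closure step.

*Counting guesses.* Each stage at least halves $t$. An index $i$ contributes $|x_i|/t\le1$ to $a$ until it enters $U$, so its total contribution over all stages is at most $2$. Thus $\sum a\le2K$ and $\sum b\le2q$. Since $b\ge1/50$, each stage uses $O(b\log N)$ guesses. The total is $O(q\log N)$. ∎

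## Appendix H: Proof of Theorem 3

Replace $\mu$ by $\max\{\mu,1/K\}$. If $\mu>1/\sqrt K$ or $\mu>\varepsilon$, then $K\le q/\varepsilon^2$ and exhaustive search suffices. Assume otherwise.

Let $x$ be optimal, with a linearly independent support $S$, and put $\sigma=\sigma_K$. We enumerate all guesses below and return the best $K$-sparse output.

*Removing badly conditioned directions.* Guess $U\subseteq S$ from Lemma 5, and let $a$ be the least-squares coefficient vector on $U$. Since $\|y-Dx_U\|\le101K^{3/2}\sigma$,
$$\sigma\le\|y-Da\|\le101K^{3/2}\sigma,\qquad \|D(x_U-a)\|\le101K^{3/2}\sigma.$$
If $\sigma=0$, return $a$. Otherwise, one of $O(\log N)$ trial values $s$ satisfies $2\sigma\le s\le4\sigma$.

Write $x_U-a=u_0+u_1$, where $u_0$ lies in the eigenspaces of $D_U^TD_U$ with eigenvalues below $1/2$, and $u_1$ lies in the others. The vectors $Du_0$ and $Du_1$ are orthogonal. Hence $\|Du_0\|$ and $\|u_1\|$ are both $O(K^{3/2}s)$.

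The vector $Du_0$ lies in a known space of dimension at most $4q$. A grid with $(K/\varepsilon+2)^{O(q)}$ points therefore supplies $\hat u_0\in\mathbb Q^U$ with $\|D(u_0-\hat u_0)\|\le\varepsilon\sigma$. Polynomially many bits of the eigenvectors suffice, because nonzero eigenvalues and eigenvalue gaps of a rational matrix are at least $2^{-\mathrm{poly}}$.

Set $\tilde x=x-u_0+\hat u_0$ and $x^0=a+\hat u_0$. Both are $K$-sparse, $x^0$ is known, and
$$\|y-D\tilde x\|\le(1+\varepsilon)\sigma\le s,\qquad \|\tilde x-x^0\|=\|u_1+x_{S\setminus U}\|=O(K^{3/2}s).$$

*Refining the reference vector.* Put $\tilde e=y-D\tilde x$. For the analysis, let $b\in\mathbb R^N$ minimize
$$\|\tilde e-Db\|^2+\|b\|^2+\frac{2s}{\sqrt K}\|b\|_1.$$
Comparison with zero and the optimality conditions give
$$\|b\|\le s,\qquad \|b\|_1\le s\sqrt K/2,\qquad D^T\tilde e=Hb+2b+\zeta,\qquad \|\zeta\|_\infty\le s/\sqrt K.$$
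Consequently,
$$x^0+D^T(y-Dx^0)=\tilde x+H(\tilde x-x^0+b)+2b+\zeta. \tag{15}$$

Suppose that $\|\tilde x-x^0\|\le A$ for a known $A\ge100s$. Then $\|\tilde x-x^0+b\|_1\le2A\sqrt K$. By Lemma 1(b), a sketch with $O(q\log N)$ terms approximates the $H$-term in (15) to within $A/(100\sqrt K)$ in every coordinate.

Guess this sketch and subtract the approximation from the left side of (15). The resulting vector $z$ satisfies, for every $|T|\le2K$,
$$\|(z-\tilde x)_T\|\le2s+\sqrt2(s+A/100)\le A/20.$$
Let $x^+$ retain the $K$ largest entries of $z$, and take $T=\operatorname{supp}x^+\cup\operatorname{supp}\tilde x$. Since $\|x^+-z_T\|\le\|\tilde x-z_T\|$, we get $\|x^+-\tilde x\|\le A/10$. Replace $x^0$ by $x^+$. After $O(\log N)$ repetitions, $\|\tilde x-x^0\|\le100s$.

*Final selection.* Rescale so that $100s=1$, set $\delta=\varepsilon$, and discretize $\tilde x$ to $x^*$ as in (8). By Lemma 1(b), a sketch with $O(q\varepsilon^{-2}\log N)$ terms gives a vector $g$ with $\|H(x^*-x^0)-g\|_\infty\le\delta/\ell$.

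Apply Lemma 2 with this $g$, $B=\{1,\dots,N\}$, $k=K$ and $c=D^T(y-Dx^0)$. In the original scale, the $K$-sparse output $\hat x=x^0+\Delta$ satisfies
$$f(\hat x)\le f(\tilde x)+O(\varepsilon s^2)\le(1+O(\varepsilon))\sigma^2.$$
The total number of branches is $N^{O(q\log N(\log N+\varepsilon^{-2}))}$. Dividing $\varepsilon$ by a constant completes the proof. ∎
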